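# Minimax Tracking of Markov Regime-Switching Parameters in Martingale Difference Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine how accurately a causal algorithm can track a regression parameter that follows a known finite-state Markov chain with transition matrix $I+\varepsilon Q$. The regressors are bounded and i.i.d., and the noise is a martingale difference sequence with $E|e_n|^p\le\sigma^p$ for some $p>2$. If the signals are independent of the chain, the minimax long-run mean square error is $(C+o(1))\sigma\varepsilon^{1-1/p}$ as $\varepsilon\to0$, with an explicit constant $C$. This is polynomially larger than the classical order $\varepsilon\log(1/\varepsilon)$ for i.i.d. noise, and the lower bound holds even if the noise law is known. If the noise may depend causally on the chain, the order becomes $\varepsilon^{p/(p+2)}$, and we find the exact constant for two-state chains. The quantized least mean square (LMS) algorithm has the optimal order in the second setting. For hidden Markov models it misses the optimal order in the first, for every step size in $[\varepsilon,1]$.

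*Index Terms*—Adaptive filtering, hidden Markov model (HMM), least favorable noise, lower bounds, Markov chain, martingale difference, minimax estimation, tracking.

## I. INTRODUCTION

This paper concerns the best possible accuracy in tracking a parameter that stays constant for long periods and occasionally jumps by a large amount. Yin and Krishnamurthy [17] modeled such a parameter by a Markov chain with transition matrix $I+\varepsilon Q$ and studied the LMS algorithm. One of their two signal classes consists of martingale differences with moments of order $p=2+\Delta$. We ask how far the tracking error can be reduced under this moment assumption when every causal algorithm is allowed.

### A. Motivation

In stochastic approximation, martingale difference noise is usually treated as a harmless generalization of independent noise, because the two give the same second-moment estimates. Tracking rare jumps is different. The error is governed by events of probability about $\varepsilon$, and on such events a martingale can imitate a change of mean.

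Consider a noise that takes the value $1$ with probability $1-1/L$ and the value $1-L$ otherwise, and that switches off after the first negative value. For about $L$ steps it looks exactly like a unit jump of the parameter. If such excursions start at rate $\varepsilon$, they contribute about $\varepsilon L^p$ to the $p$th moment. The moment bound therefore permits $L\asymp\varepsilon^{-1/p}$, which suggests an error of order $\varepsilon L$. We prove that a suitably shaped noise of this kind is asymptotically least favorable, including the constant.

### B. Main Results

We assume bounded i.i.d. regressors with a nonsingular second moment matrix, fix $p>2$, and let $\varepsilon\to0$.

1) Section III gives the lower bound $(C-o(1))\sigma\varepsilon^{1-1/p}$ for signals independent of the parameter, for every finite state space and irreducible generator. The noise used depends on $\varepsilon$. We also construct one stationary noise that forces an error of at least $c\varepsilon^{1-1/p}/\log^2(1/\varepsilon)$ for all small $\varepsilon$.

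2) Section IV gives an algorithm that attains the constant $C$ uniformly over this noise class. It uses the states, $\varepsilon Q$, $p$, $\sigma$, and the regressor law, but not the noise law. The main tool is an inequality that limits how often, and for how long, a martingale can imitate a drift.

3) Section V treats LMS followed by quantization to the nearest state, as proposed in [17]. For HMMs, its worst-case error with the best step size in $[\varepsilon,1]$ has the larger order $\varepsilon^{p/(p+2)}$.

4) Section VI allows the noise to depend on the present and past of the parameter. The minimax order is then $\varepsilon^{p/(p+2)}$, so quantized LMS is order optimal. For two states, a scalar recursion attains the exact constant.

For example, with four moments the two minimax orders are $\varepsilon^{3/4}$ and $\varepsilon^{2/3}$.

### C. Context

The closest results are those of Khasminskii and Zeitouni [10] and Golubev [4]. For i.i.d. noise with finite positive Kullback–Leibler divergences between the states, they show that the least error probability and the least mean square error are asymptotic to explicit multiples of $\varepsilon\log(1/\varepsilon)$. Simplified filters are studied in [5] and [9]. Recent work compares window rules with the Bayes filter on the same scale [15] and treats adaptation in slowly mixing Gaussian HMMs [8]. A logarithmic cost per change also holds for unknown means in independent sub-Gaussian noise [3]. Detection delays remain logarithmic for independent heavy-tailed observations [16]. Our polynomial rates come from combining heavy tails with dependence. To our knowledge, neither the minimax exponents nor the constants were previously known.

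Lesigne and Volný [12] proved that a martingale with $L^p$-bounded differences deviates by order $n$ in $n$ steps with probability $O(n^{-p/2})$, and that this exponent is optimal. That phenomenon governs quantized LMS. Our Theorem 3.1 shows that an algorithm can do better by examining the path inside its window.

Several devices below are borrowed. They are least favorable distributions [7] (see [1] for static jamming), selection among dyadic scales [11], the design of signals through their posterior martingale [2], and mirror descent with projection [6], [14]. For minimax filtering under uncertainty about the signal law, see [13].

Throughout, $z'$ is the transpose of $z$. The symbols $K$ and $c$ denote positive constants that may change from line to line and do not depend on $\varepsilon$, the step size, time, or the noise law. We always take $\varepsilon$ sufficiently small. The longer proofs are in the Appendix.

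## II. FORMULATION

At time $n\ge0$ we observe $\varphi_n\in\mathbb R^r$ and

$$y_n=\varphi_n'\theta_n+e_n.\tag{1}$$

The HMM case is $r=1$ and $\varphi_n\equiv1$.

### A. Assumptions on the Markov Chain

**(A1)** The sequence $\{\theta_n\}$ is a stationary Markov chain on $m\ge2$ distinct points $\mathcal M=\{a_1,\dots,a_m\}\subset\mathbb R^r$. Its transition matrix is $I+\varepsilon Q$, where $Q=(q_{ij})$ is an irreducible generator with invariant law $\nu$.

Put $v_{ij}=a_j-a_i$, $\mathcal D=\{v_{ij}:i\ne j\}$, and $\mathcal D_+=\{v_{ij}:q_{ij}>0\}$.

### B. Assumptions on the Signals

Fix $p>2$, $\sigma>0$, and a regressor law with bounded support such that $A=E\varphi_0\varphi_0'$ is positive definite. Then $\|v\|=E|\varphi_0'v|$ is a norm. Let $\mathcal F_n$ be generated by $\theta_k$, $k\le n$, and $(\varphi_k,e_k)$, $k<n$.

**(A2)** The regressor $\varphi_n$ has the fixed law and is independent of $\mathcal F_n$, and

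$$E[e_n\mid\mathcal F_n,\varphi_n]=0,\qquad E|e_n|^p\le\sigma^p.\tag{2}$$

Given $(\mathcal F_n,\varphi_n,e_n)$, the state $\theta_{n+1}$ is drawn from the row of $I+\varepsilon Q$ indexed by $\theta_n$.

Let $\mathcal N_{\rm dep}$ be the class of all signal models satisfying (A1) and (A2). Let $\mathcal N_{\rm ind}$ be the subclass in which $\{\varphi_n,e_n\}$ is independent of $\{\theta_n\}$.

*Remark 2.1:* As in [17], the moment bound is unconditional. If $E\varphi_0=0$, every member of $\mathcal N_{\rm ind}$ satisfies condition (A2)(ii) of [17] with $\Delta=p-2$.

### C. Algorithms and Risk

An algorithm computes $\widehat\theta_n$ from $(\varphi_k,y_k)$, $k\le n$. It may depend on $\varepsilon$ and on all the fixed quantities above. Write

$$\overline E\,\xi_n=\limsup_{T\to\infty}\frac1T\sum_{n<T}E\xi_n,$$

and define $\overline P$ in the same way. The minimax risks are

$$R_{\rm ind}(\varepsilon)=\inf_{\widehat\theta}\sup_{\mathcal N_{\rm ind}}\overline E|\widehat\theta_n-\theta_n|^2,\qquad R_{\rm dep}(\varepsilon)=\inf_{\widehat\theta}\sup_{\mathcal N_{\rm dep}}\overline E|\widehat\theta_n-\theta_n|^2.$$

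## III. LOWER BOUND FOR $\theta$-INDEPENDENT NOISE

### A. The Minimax Constant

Let $\bar p=p/(p-1)$. For $v\in\mathcal D_+$ and $s>0$, define

$$f_v(s)=\frac{|v|^2}{\|v\|}\sum_{(i,j):\,v_{ij}=v}\frac{\nu_iq_{ij}}{q_{ij}+s},\qquad C=\Big[\sum_{v\in\mathcal D_+}\int_0^\infty f_v(s)^{\bar p}\,ds\Big]^{1/\bar p}.\tag{3}$$

Since $f_v(s)\asymp1/(1+s)$ and $\bar p>1$, the constant is finite and positive.

**Theorem 3.1:** Under (A1) and (A2), as $\varepsilon\to0$,

$$R_{\rm ind}(\varepsilon)=(C+o(1))\,\sigma\,\varepsilon^{1-1/p}.$$

The lower bound remains valid if the noise is stationary and the algorithm knows its law.

Transitions with the same displacement are grouped in (3). The reason is that a noise independent of the parameter imitates all of them with the same excursion.

### B. A Noise That Imitates Jumps

For $v\in\mathcal D_+$, put $g_v=f_v^{1/(p-1)}$ and define $S_v(\tau)$, $\tau>0$, by

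$$\int_{S_v(\tau)}^\infty g_v(s)\frac{ds}s=\|v\|\tau,\qquad\text{so that}\qquad \frac{dS_v}{d\tau}=-\frac{\|v\|S_v}{g_v(S_v)}.\tag{4}$$

The function $S_v$ decreases from $\infty$ to $0$. Note that $g_v^p=f_vg_v=f_v^{\bar p}$.

Fix $\eta\in(0,1)$. Let $s_v$ be the time shift of $S_v$ with $s_v(0)=1/\eta$, and let $\bar\tau_v$ be the time at which it reaches $\eta$. For large $L$, put $t_v=\lfloor L\bar\tau_v\rfloor$. The noise is generated with an auxiliary chain $X_n$, whose states are $0$ and the pairs $(v,t)$ with $v\in\mathcal D_+$ and $0\le t\le t_v$.

- If $X_{n-1}=0$, then $e_n=0$. The chain moves to each $(v,0)$ with probability $\varepsilon/\eta$ and otherwise stays at $0$.
- If $X_{n-1}=(v,t)$ with $t<t_v$, put $\pi=|\varphi_n'v|/[Lg_v(s_v(t/L))]$. With probability $1-\pi$, set $e_n=\varphi_n'v$ and $X_n=(v,t+1)$. With probability $\pi$, set $e_n=-\varphi_n'v(1-\pi)/\pi$ and $X_n=0$.
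- If $X_{n-1}=(v,t_v)$, then $e_n=0$ and $X_n=0$.

The random choices are made with an independent i.i.d. uniform sequence $\{U_n\}$. A long enough string of values $U_n$ that start no excursion forces $X_n=0$. Hence there is a stationary version that is a causal function of the two-sided sequence $\{\varphi_n,U_n\}$, and we use it. The noise is independent of the parameter and has the conditional mean required in (2).

Let $C_\eta$ be defined as $C$, with the integrals restricted to $[\eta,1/\eta]$.

**Lemma 3.2:** Suppose that $\varepsilon\to0$, $L\to\infty$, and $\varepsilon L\to0$. Then

$$E|e_n|^p\le(1+o(1))\,\varepsilon L^pC_\eta^{\bar p},\tag{5}$$

and, uniformly over all algorithms,

$$\liminf_{n\to\infty}E|\widehat\theta_n-\theta_n|^2\ge(1-o(1))\,\varepsilon LC_\eta^{\bar p}.\tag{6}$$

This remains true if the algorithm is also given the regressors at negative times and randomness independent of $\{\theta_n,\varphi_n,U_n\}$. If the noise is unchanged but the chain has rate parameter in $[\varepsilon/2,\varepsilon]$, then (6) holds with an extra factor $1/2$.

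Choose $L$ so that $\varepsilon L^pC_\eta^{\bar p}=(1-\eta)\sigma^p$. By (5), the model belongs to $\mathcal N_{\rm ind}$. The right side of (6) is asymptotic to $(1-\eta)^{1/p}C_\eta\sigma\varepsilon^{1-1/p}$. Letting $\eta\to0$ proves the lower bound in Theorem 3.1.

**Corollary 3.3:** There is a stationary signal process, not depending on $\varepsilon$, that gives a model in $\mathcal N_{\rm ind}$ and has the following property. For all small $\varepsilon$ and every algorithm,

$$\liminf_{n\to\infty}E|\widehat\theta_n-\theta_n|^2\ge\frac{c\,\varepsilon^{1-1/p}}{\log^2(1/\varepsilon)}.$$

*Remark 3.4:* Theorem 3.1 of [17] states the bound $O(\mu+\varepsilon+\varepsilon^2/\mu)$ for LMS with step size $\mu$. At $\mu=\varepsilon$ this is $O(\varepsilon)$, which already conflicts with [4] by a logarithm. Corollary 3.3 shows that, under the hypotheses of [17], every algorithm can miss it by a power of $\varepsilon$. The proof in [17] uses $E[\theta_n-\theta_{N_1}\mid\mathcal F_n]=O(\varepsilon)$ to obtain its estimate (42), but this quantity is of order one when $N_1-n\gg1/\varepsilon$. The switching ODE limit of [17] does not use that estimate.

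## IV. AN ALGORITHM THAT ATTAINS THE CONSTANT

### A. Blocks and Labels

Define $L$ by $\varepsilon L^pC^{\bar p}=\sigma^p$. The target risk is then $\varepsilon LC^{\bar p}=C\sigma\varepsilon^{1-1/p}$. Set

$$\ell=\lceil\log(1/\varepsilon)\rceil,\qquad\delta=1/\ell,\qquad\rho=1-\sqrt\delta,\qquad N=\ell^4,$$

$$B_h=2^h\lceil L/\ell^3\rceil,\qquad 0\le h\le\bar h=\lceil\log_2(1/\varepsilon)\rceil.$$

At scale $h$, divide time into consecutive blocks of length $B=B_h$. Let $\mathcal U$ be the set of differences of distinct elements of $\mathcal D\cup\{0\}$. A real sequence $\{z_k\}$ *matches* a vector $v$ on a block $\mathcal I$ if, for all $u\in\mathcal U$,

$$\sum_{k\in\mathcal I}|\varphi_k'u|\ge(\|u\|-\delta)B,\qquad\max_{n\in\mathcal I}\Big|\sum_{k\in\mathcal I,\,k\le n}\operatorname{sgn}(\varphi_k'u)(z_k-\varphi_k'v)\Big|\le\delta B.\tag{7}$$

A sequence cannot match two vectors whose difference $u$ lies in $\mathcal U$, since this would give $\|u\|\le3\delta$.

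The *observed label* $Y_b$ of block $b$ is the element of $\mathcal M$ matched by $\{y_k\}$. The *noise label* $Z_b$ is the element of $\mathcal D\cup\{0\}$ matched by $\{e_k\}$. A label is $*$ if there is no match. If $\theta_k=a_i$ throughout the block, then

$$Y_b=a_j\quad\Longleftrightarrow\quad Z_b=v_{ij}.\tag{8}$$

Chebyshev's inequality and Doob's maximal inequality give

$$P(Z_b\ne0)\le K/(\delta^2B).\tag{9}$$

### B. The Algorithm

Call the last $N$ blocks completed by time $n$ *recent*. At scale $h$ they lie in $[n-(N+1)B_h,n]$. Find the smallest scale at which all recent observed labels equal the same state, and let the *coarse estimate* $\check\theta_n$ be that state. If there is no such scale, let $\check\theta_n=a_1$.

Define weights

$$x_{ij}(\tau)=\frac{q_{ij}}{q_{ij}+S_{v_{ij}}(\tau)}\quad\text{if }q_{ij}>0\text{ and }\tau>0,$$

and $x_{ij}(\tau)=0$ otherwise. Define a clock by

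$$\tau_0=0,\qquad\tau_1=\varepsilon,\qquad\tau_{t+1}=\tau_t+\min\{\delta\tau_t,\ \rho B_0/L\}\quad(t\ge1).\tag{10}$$

At time $n$, let $a_i=\check\theta_{n-(N+1)B_0}$. Let $b$ be the last completed block at scale $0$. Let $t$ be the length of the run of equal observed labels ending at $b$, capped at $N$. The estimate is

$$\widehat\theta_n=\begin{cases}a_j,&Y_b=a_j,\ t=N,\\ a_i+x_{ij}(\tau_{t-1})v_{ij},&Y_b=a_j\ne a_i,\ t<N,\\ a_i,&\text{otherwise.}\end{cases}\tag{11}$$

During the finite initial period in which these quantities are undefined, use $a_1$.

### C. How Long a Martingale Can Imitate a Drift

Fix a scale with block length $B$. Let $T_b$ be the length of the run of equal noise labels ending at block $b$. Averages $\overline E$ and $\overline P$ over blocks are defined as over time.

**Lemma 4.1:** Assume (A2). Let $\kappa>0$, and for each $v\in\mathcal D$ let $H_v(t)$, $t\ge1$, be a bounded nonnegative sequence. Define

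$$\Psi_v(t)=\delta H_v(t)+\frac{\kappa H_v(t)^{\bar p}}{\bar pB},$$

$$\Gamma_v(1)=0,\qquad\Gamma_v(t+1)=(\|v\|-2\delta)H_v(t)-\Psi_v(t+1)+\Psi_v(t).$$

Then

$$\overline E\big[\Gamma_{Z_b}(T_b);\,Z_b\in\mathcal D\big]\le\frac{\kappa^{1-p}\sigma^p}p+\max_v\Psi_v(1).\tag{12}$$

We apply this with two choices of $H_v$. Let

$$G_v(\tau)=|v|^2\sum_{(i,j):\,v_{ij}=v}\nu_ix_{ij}(\tau)^2,$$

which is the mean loss caused by an imitation of $v$ at clock time $\tau$.

**Lemma 4.2:** Uniformly under (A2), the following hold.

i) At every scale $h$, $\ \overline P(Z_b\in\mathcal D,\ T_b\ge N)\le K[(NB_h)^{1-p}+\varepsilon]$.

ii) At scale $0$, $\ \overline E[G_{Z_b}(\tau_{T_b-1});\,Z_b\in\mathcal D]\le(1+o(1))\,\varepsilon LC^{\bar p}/p$.

**Theorem 4.3:** Uniformly over $\mathcal N_{\rm ind}$, algorithm (11) satisfies

$$\overline E|\widehat\theta_n-\theta_n|^2\le(C+o(1))\,\sigma\varepsilon^{1-1/p}.$$

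This completes Theorem 3.1. In the proof, imitations account for the fraction $1/p$ of the bound, and delay after true jumps accounts for the rest.

## V. EXAMPLES: HMMs AND THE QUANTIZED LMS ALGORITHM

### A. Explicit Constants

If the displacements $v_{ij}$ with $q_{ij}>0$ are distinct, (3) reduces to

$$C^{\bar p}=(p-1)\sum_{i\ne j}q_{ij}\big(\nu_i|v_{ij}|^2/\|v_{ij}\|\big)^{\bar p}.$$

For an HMM with two states at distance $d$ and $q_{12}=q_{21}=1$, this gives

$$R_{\rm ind}(\varepsilon)\sim2^{-1/p}\,\sigma d\,[(p-1)\varepsilon]^{1-1/p}.$$

### B. Quantized LMS

Consider the LMS recursion with a deterministic initial value,

$$\widehat\theta_{n+1}=\widehat\theta_n+\mu\varphi_n(y_n-\varphi_n'\widehat\theta_n).$$

Following [17, Sec. V-A], let $\widehat\theta_n^H$ be a point of $\mathcal M$ nearest to $\widehat\theta_n$.

**Proposition 5.1:**

i) If $\mu$ and $\varepsilon/\mu$ are small enough, then throughout $\mathcal N_{\rm dep}$,

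$$\overline E|\widehat\theta_n^H-\theta_n|^2\le K(\mu^{p/2}+\varepsilon/\mu).$$

ii) In the HMM case, for each $\mu\in[\varepsilon,1]$ there is a stationary model in $\mathcal N_{\rm ind}$ with

$$\overline E|\widehat\theta_n^H-\theta_n|^2\ge c(\mu^{p/2}+\varepsilon/\mu).$$

The best order in these bounds is $\varepsilon^{p/(p+2)}$, obtained at $\mu=\varepsilon^{2/(p+2)}$. It exceeds the order of $R_{\rm ind}$ by the factor $\varepsilon^{-(p-2)/(p(p+2))}$.

## VI. MINIMAX ERROR FOR $\theta$-DEPENDENT NOISE

A noise that depends on the parameter can spend its moment budget just after the jumps. This changes the exponent. Put

$$\beta=\frac2p,\qquad\alpha=\frac{2p}{p+2},\qquad\gamma_{ij}=E|\varphi_0'v_{ij}|^\alpha,\qquad w(x)=x(1-x),$$

$$c_p=\int_0^1w(x)^{\beta-1}dx,\qquad\Lambda=c_p\sum_{i\ne j}\nu_iq_{ij}\Big(\frac{|v_{ij}|^2}{\gamma_{ij}}\Big)^{1+\beta}.\tag{13}$$

In the HMM case, $\Lambda=c_p\sum_{i\ne j}\nu_iq_{ij}|v_{ij}|^{4/p}$.

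**Theorem 6.1:** Under (A1) and (A2),

$$(1-o(1))(\Lambda\sigma^2\varepsilon)^{p/(p+2)}\le R_{\rm dep}(\varepsilon)\le K\varepsilon^{p/(p+2)}.$$

The lower bound remains valid for stationary models known to the algorithm. Quantized LMS with $\mu=\varepsilon^{2/(p+2)}$ attains the upper bound.

For $m=2$ the lower bound is exact. Write $v=v_{12}$ and set

$$\varrho=(2c_p\nu_1q_{12}\sigma^2\varepsilon)^{p/(p+2)},\qquad\mu=\varrho^\beta/\sigma^2,\qquad\psi(x)=\min\{w(x)^{1-\beta},\ \mu^{-1/4}w(x)\}.$$

Let $x(z)$ solve $dx/dz=\psi(x)$ with $x(0)=1/2$. It maps $\mathbb R$ increasingly onto $(0,1)$, and $x(-z)=1-x(z)$. Define $z_*$ by $x(z_*)=1-\varepsilon$. Starting from $z_0=0$, use

$$\begin{aligned}\widehat\theta_n&=a_1+x(z_n)v,\\ u_n&=\operatorname{sgn}(\varphi_n'v)|\varphi_n'v|^{\alpha-1}\Big[y_n-\varphi_n'\Big(\beta\widehat\theta_n+(1-\beta)\frac{a_1+a_2}2\Big)\Big],\\ z_{n+1}&=\operatorname{proj}_{[-z_*,z_*]}(z_n+\mu u_n).\end{aligned}\tag{14}$$

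**Theorem 6.2:** Assume (A1), (A2), and $m=2$. Then

$$R_{\rm dep}(\varepsilon)\sim(\Lambda\sigma^2\varepsilon)^{p/(p+2)},$$

and (14) attains this value asymptotically, uniformly over $\mathcal N_{\rm dep}$.

*Remark 6.3:* For HMMs, (14) interpolates between two familiar updates. At $\beta=1$ it uses the LMS innovation. At $\beta=0$ it is a reflected sum of observations centered at the midpoint of the states, a filter of the type studied in [9].

## VII. CONCLUSION

Under a $p$th moment bound, martingale difference noise makes the tracking of rare jumps polynomially harder than i.i.d. noise does. The minimax exponent is $1-1/p$ when the signals are independent of the parameter and $p/(p+2)$ when the noise may depend on it. We obtained the exact constant for every chain in the first case and for two-state chains in the second. The constant in the second case for $m\ge3$ is not determined here, and correlated or unbounded regressors are not covered.

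## APPENDIX: PROOFS OF RESULTS

### A. Proof of Lemma 3.2

Constants here may depend on $\eta$.

*Step 1: Survival probabilities.* Let $\Pi_t=\prod_{k<t}(1-\pi_k)$ be the probability, given the regressors, that an excursion starting at $(v,0)$ reaches $(v,t)$. The $\pi_k$ are independent and $O(1/L)$. Thus $\log\Pi_t=-\sum_{k<t}\pi_k+O(1/L)$, and this sum has variance $O(1/L)$. By (4), its mean is

$$\int_0^{t/L}\frac{\|v\|\,d\tau}{g_v(s_v(\tau))}+o(1)=-\log(\eta s_v(t/L))+o(1).$$

Hence $\Pi_t/\eta-s_v(t/L)\to0$ in $L^2$, uniformly in $t\le t_v$. By stationarity, $P(X_n=(v,t))=P(X_n=0)(\varepsilon/\eta)E\Pi_t$. It follows that

$$P(X_n=0)=1-O(\varepsilon L),\qquad P(X_n=(v,t))=(1+o(1))\,\varepsilon s_v(t/L).$$

*Step 2: The moment.* Given $X_{n-1}=(v,t)$, the $p$th absolute moment of $e_n$ is at most $K+\|v\|[Lg_v(s_v(t/L))]^{p-1}$. Summing over the states gives

$$E|e_n|^p\le(1+o(1))\,\varepsilon L^p\sum_v\int_0^{\bar\tau_v}\|v\|s_v\,g_v(s_v)^{p-1}d\tau.$$

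The substitution $\|v\|s_v\,d\tau=-g_v(s_v)\,ds_v$ yields (5).

*Step 3: The error.* Let $n>1+\max_vt_v$. Fix $(i,j)$ with $q_{ij}>0$, put $v=v_{ij}$, and let $1\le t\le t_v$. Within the event $\{\theta_{n-t}=a_i,\ X_{n-t-1}=0\}$, consider

$$\mathcal A_{ijt}=\{\theta_{n-t+1}=\dots=\theta_n=a_j,\ X_{n-t}=\dots=X_n=0\},$$

$$\mathcal B_{ijt}=\{\theta_{n-t+1}=\dots=\theta_n=a_i,\ X_n=(v,t)\}.$$

These events are all disjoint as $(i,j,t)$ varies.

Condition on $\theta_{n-t}=a_i$, $X_{n-t-1}=0$, the data through time $n-t$, all regressors through time $n$, and the additional randomness. Since $e_{n-t}=0$, this reveals nothing about $X_{n-t}$. The two events then have probabilities $(1-o(1))\varepsilon q_{ij}$ and $(1-o(1))\varepsilon\Pi_t/\eta$. On both, $y_k=\varphi_k'a_j$ for $n-t<k\le n$, so the algorithm returns the same value $z$.

For positive $P_1$ and $P_2$,

$$P_1|z-a_j|^2+P_2|z-a_i|^2\ge|v|^2\frac{P_1P_2}{P_1+P_2}.\tag{15}$$

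Sum over $(i,j,t)$ and use Step 1. The error is at least

$$(1-o(1))\,\varepsilon L\sum_v\int_0^{\bar\tau_v}\|v\|s_vf_v(s_v)\,d\tau.$$

The substitution of Step 2 gives (6). Reducing $P_1$ by a factor of at most two reduces the right side of (15) by at most that factor, which proves the last assertion. $\square$

### B. Proof of Corollary 3.3

Take $\eta=1/2$, $\varepsilon_k=2^{-k}$, and $L_k=\varepsilon_k^{-1/p}/k^2$. Construct the corresponding noises $e^{(k)}$ from the same regressors and independent uniform sequences. By (5), $(E|e_n^{(k)}|^p)^{1/p}\le K/k^2$. For large $k_0$, the series $e_n=\sum_{k\ge k_0}e_n^{(k)}$ therefore converges in $L^p$, is stationary, and satisfies (2).

Given a small $\varepsilon$, choose $k$ with $\varepsilon_k/2<\varepsilon\le\varepsilon_k$. All other components are causal functions of the regressors and of independent randomness. Any algorithm for the noise $e$ is thus an algorithm for $e^{(k)}$ of the kind allowed in Lemma 3.2. Its limiting error is at least $c\varepsilon_kL_k$. $\square$

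### C. Proof of Lemma 4.1

If $Z_b\in\mathcal D$, put $V_b=\Psi_{Z_b}(T_b)$ and $\Gamma_b^*=\Gamma_{Z_b}(T_b)$. Otherwise put both equal to zero. Let $e^*$ be the maximum of $|e_k|$ over block $b+1$, so that $E(e^*)^p\le B\sigma^p$.

Suppose $Z_b=v\in\mathcal D$ and $T_b=t$. Sum $\operatorname{sgn}(\varphi_k'v)e_k$ over block $b+1$, stopping when the sum first falls below $-\delta B$. Call the result $M$. By optional stopping, $M$ has mean zero given the preceding blocks.

If $Z_{b+1}=v$, then (7) with $u=v$ shows that no stopping occurs and that $M\ge(\|v\|-2\delta)B$. Therefore

$$V_{b+1}-V_b+\Gamma_{b+1}^*=(\|v\|-2\delta)H_v(t)\le H_v(t)M/B.$$

If $Z_{b+1}\ne v$, then $\Gamma_{b+1}^*=0$ and $V_{b+1}\le\max_u\Psi_u(1)$. The stopping rule ensures $M\ge-\delta B-e^*$. Young's inequality $He^*\le\kappa H^{\bar p}/\bar p+\kappa^{1-p}(e^*)^p/p$ then gives

$$-V_b\le\frac{H_v(t)M}B+\frac{\kappa^{1-p}(e^*)^p}{pB}.$$

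In both cases,

$$V_{b+1}-V_b+\Gamma_{b+1}^*\le\frac{H_v(t)M}B+\frac{\kappa^{1-p}(e^*)^p}{pB}+\max_u\Psi_u(1).$$

If $Z_b\notin\mathcal D$, the same inequality holds without the term in $M$. Take expectations and average over $b$. Since $V_b$ is bounded, (12) follows. $\square$

### D. Proof of Lemma 4.2

i) Define $\omega_1=\varepsilon$ and $\omega_{t+1}=\min\{1,2\omega_t,\omega_t+4/N\}$. This sequence reaches $1$ in at most $N/4+O(\ell)$ steps, so $\omega_t=1$ for $t\ge N-1$. Take $H_v(t)=\omega_t^{p-1}$ and $\kappa=c_0NB$. Then

$$H_v(t+1)\le2^{p-1}H_v(t),\qquad H_v(t+1)^{\bar p}-H_v(t)^{\bar p}=\omega_{t+1}^p-\omega_t^p\le KH_v(t)/N.$$

Thus $\Psi_v(t+1)-\Psi_v(t)\le K(\delta+c_0)H_v(t)$. For a small fixed $c_0$, we obtain $\Gamma_v(t+1)\ge\|v\|H_v(t)/2$. In particular, $\Gamma_v\ge0$, and $\Gamma_v(t)\ge\|v\|/2$ for $t\ge N$. Since $\Psi_v(1)\le K\varepsilon$, (12) proves i).

ii) For $v\notin\mathcal D_+$ we have $G_v=0$, and we take $H_v=0$. For $v\in\mathcal D_+$, put $\chi_v(\tau)=f_v(S_v(\tau))$. Both $\chi_v$ and $G_v$ are bounded and increasing. By (3) and (4),

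$$\frac1{\bar p}\frac d{d\tau}\chi_v^{\bar p}=|v|^2\sum_{v_{ij}=v}\nu_ix_{ij}(1-x_{ij})=\|v\|\chi_v-G_v.\tag{16}$$

Since $g_v(s)\asymp(1+s)^{-1/(p-1)}$, (4) also gives

$$\chi_v(\tau)^{\bar p-1}=g_v(S_v(\tau))\asymp\min\{\tau,1\}.\tag{17}$$

Together these imply $d\log\chi_v/d\tau\le K/\min\{\tau,1\}$.

Take $H_v(t)=\chi_v(\tau_t)$ and $\kappa=L$. By (10) and $B_0/L\le\delta$, we have $H_v(t+1)\le(1+K\delta)H_v(t)$. Integrating (16) over $[\tau_t,\tau_{t+1}]$, whose length is at most $\rho B_0/L$, gives

$$\frac L{\bar pB_0}\big[H_v(t+1)^{\bar p}-H_v(t)^{\bar p}\big]\le\rho\big[\|v\|H_v(t+1)-G_v(\tau_t)\big].$$

Consequently,

$$\Gamma_v(t+1)\ge\rho G_v(\tau_t)+(\|v\|\sqrt\delta-K\delta)H_v(t)\ge\rho G_v(\tau_t).$$

Also $\Gamma_v(1)=G_v(\tau_0)=0$. By (17), $\Psi_v(1)=O(\varepsilon)=o(\varepsilon L)$. Since $L^{1-p}\sigma^p=\varepsilon LC^{\bar p}$, (12) proves ii). $\square$

### E. Proof of Theorem 4.3

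The loss is bounded, so events of average probability $o(\varepsilon L)$ can be discarded. We use $NB_0\sim L\ell$, $L^{1-p}\asymp\varepsilon L$, and the fact that every fixed power of $\ell$ is $o(L)$.

*Step 1: The coarse estimate.* At time $n$, define three events for each scale $h$.

- $\mathcal J_h$: the parameter is not constant on $[n-(N+1)B_h,n]$.
- $\mathcal W_h$: some recent noise label differs from $0$.
- $\mathcal E_h$: all recent noise labels equal the same element of $\mathcal D$.

Then $P(\mathcal J_h)\le K\varepsilon NB_h$, and (9) gives $P(\mathcal W_h)\le KN/(\delta^2B_h)$.

On $\mathcal J_0^c$, let $h^*$ be the largest scale at which $\mathcal J_h$ fails. If $\mathcal W_{h^*}$ also fails, all recent observed labels at that scale equal $\theta_n$. The coarse estimate then uses a scale $h\le h^*$, and by (8) it can be wrong only on $\mathcal E_h$. Since the signals are independent of the parameter,

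$$P(\check\theta_n\ne\theta_n,\ \mathcal J_0^c)\le\sum_hP(\mathcal E_h)+\sum_{h<\bar h}P(\mathcal W_h)P(\mathcal J_{h+1})+P(\mathcal W_{\bar h}).$$

Lemma 4.2 i) and $B_{\bar h}\ge1/\varepsilon$ now give

$$\overline P(\check\theta_n\ne\theta_n,\ \mathcal J_0^c)\le K(L\ell)^{1-p}+K\varepsilon\ell^{11}=o(\varepsilon L).\tag{18}$$

*Step 2: Discarded events.* Put $n_1=n-(N+1)B_0$ and $n_2=n-2(N+1)B_0$. We discard four events.

- The parameter is constant on $[n_2,n_1]$ but $\check\theta_{n_1}\ne\theta_{n_1}$. This is covered by (18).
- The event $\mathcal E_0$ occurs. This is covered by Lemma 4.2 i).
- There are at least two jumps in $[n_2,n]$. The probability is $O((\varepsilon L\ell)^2)$.
- There is a jump in $[n_2,n]$ and $\mathcal W_0$ occurs. By independence, the probability is $O(\varepsilon\ell^{10})$.

*Step 3: No jump in $[n_2,n]$.* Here $\check\theta_{n_1}=\theta_n=a_i$, say. By (8) and (11), the loss vanishes unless $Z_b=v_{ij}$ for some $j\ne i$. In that case $t=T_b<N$, and the loss is $|v_{ij}|^2x_{ij}(\tau_{T_b-1})^2$. The state $\theta_n$ has law $\nu$ and is independent of $(Z_b,T_b)$. By Lemma 4.2 ii), this case contributes at most

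$$(1+o(1))\,\varepsilon LC^{\bar p}/p.\tag{19}$$

*Step 4: One jump in $[n_2,n]$.* Suppose $\theta_{n-k-1}=a_i$ and $\theta_{n-k}=a_j\ne a_i$. This event has probability $\varepsilon\nu_iq_{ij}$. If $n-k\le n_1$, all recent observed labels at scale $0$ equal $a_j$, and the loss is zero. Otherwise $\check\theta_{n_1}=a_i$.

The values $k<3B_0$ contribute $O(\varepsilon B_0)=o(\varepsilon L)$. For $k\ge3B_0$, we have $Y_b=a_j$ and $t\ge\min\{N,k/B_0-2\}$. If $t=N$, the loss is zero. The geometric phase of (10) lasts $O(\ell^2)$ steps, so $t<N$ implies $\tau_{t-1}\ge\rho k/L-K/\ell$. In either case the loss is at most

$$|v_{ij}|^2\big[1-x_{ij}(\rho k/L-K/\ell)\big]^2.$$

This expression is nonincreasing in $k$. Comparing its sum with an integral bounds the contribution of this case by

$$\varepsilon L\Big[\sum_{q_{ij}>0}\nu_iq_{ij}|v_{ij}|^2\int_0^\infty(1-x_{ij}(\tau))^2d\tau+o(1)\Big].$$

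Group the terms by $v$ and substitute $s=S_v(\tau)$. Integration by parts shows that the sum equals

$$-\sum_v\int_0^\infty s\,f_v^{\bar p-1}\frac{df_v}{ds}\,ds=\frac1{\bar p}\sum_v\int_0^\infty f_v^{\bar p}\,ds=\frac{C^{\bar p}}{\bar p}.$$

Adding (19) gives $(1+o(1))\varepsilon LC^{\bar p}$. $\square$

### F. Proof of Proposition 5.1

i) Write $\widehat\theta_n-\theta_n=\zeta_n+d_n$, where $\zeta_0=0$ and

$$\zeta_{n+1}=(I-\mu\varphi_n\varphi_n')\zeta_n+\mu\varphi_ne_n,\qquad d_{n+1}=(I-\mu\varphi_n\varphi_n')d_n+\theta_n-\theta_{n+1}.$$

We use the inequality $|x+z|^p\le|x|^p+p|x|^{p-2}x'z+K(|x|^{p-2}|z|^2+|z|^p)$. With (A2), positive definiteness of $A$, and Young's inequality, it gives

$$\begin{aligned}E|\zeta_{n+1}|^p&\le(1-2c\mu)E|\zeta_n|^p+K\mu^2E[|\zeta_n|^{p-2}e_n^2]+K\mu^p\\&\le(1-c\mu)E|\zeta_n|^p+K\mu^{1+p/2}.\end{aligned}$$

A jump has conditional probability $O(\varepsilon)$, so

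$$E|d_{n+1}|^2\le(1-c\mu)E|d_n|^2+K\varepsilon(1+E|d_n|^2).$$

Hence $\limsup_nE|\zeta_n|^p\le K\mu^{p/2}$ and $\limsup_nE|d_n|^2\le K\varepsilon/\mu$. Let $d_*$ be the least distance between states. An incorrect quantized estimate requires $|\zeta_n|\ge d_*/4$ or $|d_n|\ge d_*/4$. Markov's inequality proves i).

ii) Let $\xi$ be standard normal. With probability $\min\{1/2,\sigma^p\mu^{p/2}/E|\xi|^p\}$, let the whole noise sequence be i.i.d. normal with mean zero and variance $1/\mu$. Otherwise let it vanish. This is a stationary model in $\mathcal N_{\rm ind}$.

In the first case, given the parameter path, $\widehat\theta_n$ is normal. Its mean approaches the convex hull of $\mathcal M$, and its variance tends to $1/(2-\mu)\in[1/2,1]$. The smallest and largest states are each selected with probability at least $c$, and at least one of them is wrong. This contributes $c\mu^{p/2}$.

In the second case, fix $q_{ij}>0$. Suppose the chain stays at $a_i$ for $\lceil c_1/\mu\rceil$ steps and then equals $a_j$ from time $n-k$ through $n$, where $0\le k\le c_2/\mu$. For large $c_1$, small $c_2$, and large $n$,

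$$|\widehat\theta_{n-k}-a_i|<d_*/4,\qquad|\widehat\theta_n-\widehat\theta_{n-k}|<d_*/4.$$

Thus $\widehat\theta_n^H=a_i\ne\theta_n$. These events are disjoint as $k$ varies, and each has probability at least $c\varepsilon$ because $\varepsilon\le\mu$. They contribute $c\varepsilon/\mu$. $\square$

### G. Proof of Theorem 6.1

The upper bound follows from Proposition 5.1 i). For the lower bound, fix $\eta\in(0,1/2)$ and put $I_\eta=(\eta^2,1-\eta^2)$. Constants may depend on $\eta$. Let $\lambda\asymp\varepsilon^{1/(p+2)}$, so that $\varepsilon/\lambda^2\to0$. Set $\lambda_{ij}=\lambda(\gamma_{ij}/|v_{ij}|^2)^{1/p}$ and $\bar q=\max_k|q_{kk}|$.

*Step 1: Construction.* A mode $X_n$ is either $0$ or a triple $(i,j,x)$ with $x\in I_\eta$. In mode $0$, set $e_n=0$. In mode $(i,j,x)$, the parameter will be $a_i$ or $a_j$. Let $\iota$ be the indicator of $\theta_n=a_j$, and put

$$\Delta=\lambda_{ij}w(x)^{1-1/p}|\varphi_n'v_{ij}|^{\alpha/2}.$$

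Draw $\xi_n\in\{-1,1\}$ with mean $\Delta(\iota-x)/w(x)$, and set

$$e_n=\varphi_n'v_{ij}\big(x-\iota+w(x)\xi_n/\Delta\big),\qquad x^+=x+\Delta\xi_n.\tag{20}$$

If $\Delta=0$, set $e_n=0$. The noise has conditional mean zero, and $y_n$ is a function of $(X_n,\varphi_n,\xi_n)$.

Next draw $\theta_{n+1}$ according to $I+\varepsilon Q$, and update the mode as follows.

- Suppose $X_n=0$ and $\theta_n=a_i$. If the chain jumps to $a_j$, enter $(i,j,\eta)$. If it does not jump, enter $(i,j,\eta)$ with probability $\varepsilon q_{ij}(1-\eta)/[\eta(1+\varepsilon q_{ii})]$ for each $j\ne i$, and otherwise stay at $0$.
- Suppose $X_n=(i,j,x)$. If $x^+\in I_\eta$ and $\theta_{n+1}=\theta_n=a_k$, move to $(i,j,x^+)$ with probability $(1-\varepsilon\bar q)/(1+\varepsilon q_{kk})$. In all other cases move to $0$.

The process $(\theta_n,X_n)$ returns to the finite set $\{X_n=0\}$ in finite mean time. We take a stationary version.

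*Step 2: The posterior.* Call a stretch of nonzero modes an episode. Give the algorithm the complete history before the current episode, together with the variables $(X_k,\varphi_k,\xi_k)$ during it. This information determines its data.

From state $a_i$ and mode $0$, an $(i,j)$ episode starts with probability $\varepsilon q_{ij}/\eta$, and the posterior probability of $a_j$ is then $\eta$. If this posterior is $x$, Bayes' formula shows that $\xi_n$ is a fair sign and that the updated posterior is $x^+$. When $x^+\in I_\eta$, the episode continues with probability $1-\varepsilon\bar q$ under either state, so continuation carries no information. By induction, the coordinate $x$ is the posterior throughout the episode.

Let $m_{ij}$ be the stationary expectation of $w(x)$ times the indicator of an $(i,j)$ episode. Since $w$ is bounded below on $I_\eta$ and $\Delta=O(\lambda)$, every algorithm satisfies

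$$E|\widehat\theta_n-\theta_n|^2\ge(1-o(1))\sum_{i\ne j}|v_{ij}|^2m_{ij}.\tag{21}$$

By (20), $|e_n|=\lambda_{ij}^{-1}w(x)^{1/p}|\varphi_n'v_{ij}|^{1-\alpha/2}+O(1)$ during an episode. Since $p(1-\alpha/2)=\alpha$,

$$E|e_n|^p=(1+o(1))\,\lambda^{-p}\sum_{i\ne j}|v_{ij}|^2m_{ij}.\tag{22}$$

*Step 3: Occupation times.* Let $x_t$ be the martingale that starts at $\eta$ and has increments $\Delta\xi$ with fair signs. Let $T$ be its exit time from $I_\eta$. By Step 2,

$$m_{ij}=P(\theta_n=a_i,X_n=0)\,\frac{\varepsilon q_{ij}}\eta\,E\sum_{t<T}(1-\varepsilon\bar q)^tw(x_t).\tag{23}$$

Let $F$ solve $\frac12d^2F/dx^2=-w^{\beta-1}$ on $(0,1)$ and vanish at both endpoints of $I_\eta$. The increments of $x_t$ are $O(\lambda)$ and have conditional variance $\lambda_{ij}^2\gamma_{ij}w(x_t)^{2-\beta}$. Taylor's formula gives, uniformly on $I_\eta$,

$$E[F(x_{t+1})-F(x_t)\mid x_t]=-(1+o(1))\lambda_{ij}^2\gamma_{ij}w(x_t).$$

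Optional stopping yields $ET\le K\lambda^{-2}$ from every starting point. From $\eta$, it yields

$$E\sum_{t<T}w(x_t)=\frac{F(\eta)+o(1)}{\lambda_{ij}^2\gamma_{ij}}.$$

The Markov property gives $ET^2\le K\lambda^{-4}$. The discount in (23) therefore changes the expected sum by $O(\varepsilon\lambda^{-4})=o(\lambda^{-2})$. Also $P(X_n\ne0)=O(\varepsilon\lambda^{-2})=o(1)$. Thus

$$\sum_{i\ne j}|v_{ij}|^2m_{ij}=(1+o(1))\,\varepsilon\lambda^{-2}\Lambda_\eta,$$

where $\Lambda_\eta$ is given by (13) with $F(\eta)/\eta$ in place of $c_p$. The Green function of the interval gives

$$\frac{F(\eta)}\eta\ge2(1-\eta)\int_\eta^{1-\eta^2}(1-\eta^2-x)w(x)^{\beta-1}dx.$$

By symmetry of $w$, the right side tends to $c_p$ as $\eta\to0$.

Finally, choose $\lambda^{p+2}=(1+\eta)\varepsilon\Lambda_\eta/\sigma^p$. By (22), the model belongs to $\mathcal N_{\rm dep}$. By (21), the error is at least

$$(1-o(1))(1+\eta)^{-2/(p+2)}(\Lambda_\eta\sigma^2\varepsilon)^{p/(p+2)}.$$

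Let $\eta\to0$. $\square$

### H. Proof of Theorem 6.2

Write $\gamma=\gamma_{12}$, $x_n=x(z_n)$, and $w_n=w(x_n)$. Let $\iota_n$ be the indicator of $\theta_n=a_2$. We use the Lyapunov function

$$V(z,\iota)=\int_0^z(x(\zeta)-\iota)\,d\zeta.$$

*Step 1: Drift.* For some $\tilde z_n$ between $z_n$ and $z_n+\mu u_n$,

$$V(z_n+\mu u_n,\iota_n)-V(z_n,\iota_n)=\mu(x_n-\iota_n)u_n+\frac\mu2D_n,\qquad D_n=\mu u_n^2\psi(x(\tilde z_n)).$$

By (A2), $E[u_n\mid\mathcal F_n]=\gamma[\iota_n-\beta x_n-(1-\beta)/2]$. For $\iota\in\{0,1\}$ we have $(\iota-x)(1-2x)=(\iota-x)^2-w(x)$. Hence

$$E(x_n-\iota_n)u_n=-\frac{\gamma(1+\beta)}2E(x_n-\iota_n)^2-\frac{\gamma(1-\beta)}2Ew_n.\tag{24}$$

*Step 2: Remainder.* Since $|d\log w(x(z))/dz|\le\psi/w\le\mu^{-1/4}$, the function $\log\psi(x(z))$ has Lipschitz constant at most $\mu^{-1/4}$. Also $|u_n|\le|\varphi_n'v|^{\alpha-1}(|e_n|+K)$, where $\alpha>1$. Thus $\psi(x(\tilde z_n))\le(1+o(1))\psi(x_n)$ whenever $|e_n|\le\mu^{-2/3}$. There are three cases.

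- If $|e_n|\le\mu^{-1/8}$, then $\psi\le\mu^{-1/4}w$ gives $D_n\le K\mu^{1/2}w_n$.
- If $|e_n|>\mu^{-2/3}$, then $D_n\le K\mu e_n^2=o(1)(\mu e_n^2)^{p/2}$, because $\mu e_n^2>\mu^{-1/3}$ and $p>2$.
- In between, use $\psi\le w^{1-\beta}$, the identity $2\alpha-2=\alpha(1-\beta)$, and Young's inequality:

$$\begin{aligned}D_n&\le(1+o(1))\big(w_n|\varphi_n'v|^\alpha\big)^{1-\beta}\mu e_n^2\\&\le(1-\beta)(1-\mu^{1/4})w_n|\varphi_n'v|^\alpha+(1+o(1))\beta(\mu e_n^2)^{p/2}.\end{aligned}$$

Add the three bounds and take expectations. The factor $1-\mu^{1/4}$ absorbs the term $K\mu^{1/2}Ew_n$. Since $(\mu\sigma^2)^{p/2}=\varrho$,

$$ED_n\le\gamma(1-\beta)Ew_n+(1+o(1))\beta\varrho.\tag{25}$$

*Step 3: Projection and jumps.* We have $x(z)\ge1-\varepsilon$ above $z_*$ and $x(z)\le\varepsilon$ below $-z_*$. Projection therefore increases $V$ by at most $\varepsilon\mu|u_n|$, whose expectation is $o(\mu\varrho)$. A jump of the parameter increases $V$ by at most $z_*$, and

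$$2z_*=\int_\varepsilon^{1-\varepsilon}\frac{dx}{\psi(x)}\le c_p+2\mu^{1/4}\log(1/\varepsilon)=c_p+o(1).$$

A jump has probability $2\varepsilon\nu_1q_{12}$, and $\mu\varrho=2c_p\nu_1q_{12}\varepsilon$. The expected increase from jumps is thus at most $(1+o(1))\mu\varrho/2$.

*Step 4: Averaging.* The terms in $Ew_n$ from (24) and (25) cancel, leaving

$$EV(z_{n+1},\iota_{n+1})-EV(z_n,\iota_n)\le\frac{\mu(1+\beta)}2\big[-\gamma E(x_n-\iota_n)^2+(1+o(1))\varrho\big].$$

Since $V(z_n,\iota_n)$ is bounded, averaging over $n$ gives

$$\overline E|\widehat\theta_n-\theta_n|^2\le(1+o(1))\frac{|v|^2\varrho}\gamma=(1+o(1))(\Lambda\sigma^2\varepsilon)^{p/(p+2)}.$$

Theorem 6.1 supplies the matching lower bound. $\square$
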